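# A Short Proof of the Validity of the Greedy Algorithm for Separable Convex Minimization over an Integral Bisubmodular Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando, Fujishige and Naitoh showed that a greedy algorithm, started at any feasible point, minimizes a separable convex function over an integral bisubmodular polyhedron. We give a short proof that applies the 2-step axiom only once. The axiom itself is derived from the bisubmodular inequality, so no earlier result is assumed. The validity proof also covers finite jump systems. For integral bisubmodular polyhedra it further yields a short proof that each greedy step points toward an optimal solution.

## 1. Introduction

Greedy optimization over polymatroids goes back to Edmonds [8] for linear objectives, and Federgruen and Groenevelt [9] treated a class of objectives that includes the separable concave ones. Dunstan and Welsh [7], Bouchet [4] and Chandrasekaran and Kabadi [6] developed signed versions of the linear greedy algorithm. Bouchet and Cunningham [5] introduced jump systems by means of the 2-step axiom and showed that integral bisubmodular polyhedra satisfy it.

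Ando, Fujishige and Naitoh [2, Theorem 4.1] proved that an incremental greedy algorithm minimizes a separable convex function over an integral bisubmodular polyhedron. Their proof uses the 2-step axiom three times: in a preliminary claim, then at the final point of the algorithm, and then at an optimal solution. They extended the theorem to finite jump systems in [3]. In that setting Shioura and Tanaka [16] gave a polynomial-time algorithm, and Minamikawa [12] studied the path taken by the greedy algorithm. (We quote [3] and [16] through [12]; our direct comparison of proofs is with [2].)

Murota [13, 14] studied functions with a simultaneous exchange property, for which local optimality easily implies global optimality. That property fails for some integral bisubmodular polyhedra, such as $\{000,110,101,011,111\}$ (see [14, Example 2.3]). Iwamasa [10] showed that the difference of two feasible points decomposes half-integrally into feasible moves, and the theorem of [2] can be deduced from this. His proof uses a description of tangent cones and a linear program. Tangent cones also underlie his optimality criterion over classical root systems [11, Theorem 6.10].

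We prove the theorem of [2] by treating the current point and a nearest optimal solution symmetrically. Among the steps that lead from *either* point toward the other, we take the steepest one. A single application of the 2-step axiom completes it to a feasible move that does not increase the objective. Such a move cannot start at the nearest optimal solution, so it starts at the current point, and our tie-breaking rule makes it a strict improvement.

This symmetric choice is our contribution; the other ingredients are known. The use of a nearby optimal solution and an extremal marginal cost comes from [2], where the extremum is taken at the optimal solution alone. Giving priority to the largest absolute cost is the principle of the signed greedy algorithms [4, 6, 7]. The alternative "one point improves, or the other comes closer at no cost" is used for quasi M$^\natural$-convex functions by Murota and Shioura [15, Lemma 2.4].

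## 2. Definitions

Fix a nonempty finite set $E$. Write $\chi_e$ for the unit vector of $e\in E$, $\langle\cdot,\cdot\rangle$ for the standard inner product, and $\|\cdot\|$ for the $\ell_1$-norm, in which all distances are measured. The elements of $S=\{\pm\chi_e\mid e\in E\}$ are called *steps*. For $x,y\in\mathbf Z^E$ put

$$\mathrm{St}(x,y)=\{s\in S\mid \langle s,y-x\rangle>0\}. \tag{2.1}$$

These are the steps that bring $x$ nearer to $y$.

A *signed set* is a subset of $S$ containing no two opposite steps. Thus a pair $(X,Y)$ of disjoint subsets of $E$, as used in [2], corresponds to the signed set $\{\chi_e\mid e\in X\}\cup\{-\chi_e\mid e\in Y\}$. For signed sets $A,B$ and a vector $x$, put

$$A\sqcup B=\{s\in A\cup B\mid -s\notin A\cup B\},\qquad x(A)=\sum_{s\in A}\langle s,x\rangle .$$

In particular, for a step $s$ the value $s(A)$ is $1$ if $s\in A$, is $-1$ if $-s\in A$, and is $0$ otherwise.

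An integer-valued function $f$ on the signed sets, with $f(\emptyset)=0$, is *bisubmodular* if

$$f(A)+f(B)\ge f(A\cap B)+f(A\sqcup B) \tag{2.2}$$

for all $A,B$. Its *integral bisubmodular polyhedron* is

$$P=\{x\in\mathbf Z^E\mid x(A)\le f(A)\text{ for every signed set }A\}. \tag{2.3}$$

The constraints with $|A|=1$ show that $P$ is finite.

A nonempty set $F\subseteq\mathbf Z^E$ is a *jump system* if it satisfies the 2-step axiom:

**(2-SA)** If $x,y\in F$, $s\in\mathrm{St}(x,y)$ and $x+s\notin F$, then $x+s+t\in F$ for some $t\in\mathrm{St}(x+s,y)$.

The next theorem is due to Bouchet and Cunningham and is quoted without proof in [2]. We include a proof by the standard method of tight sets. The set $D$ in it is a value of the dependence function of Ando and Fujishige [1] (see also [10, Lemma 6]).

**Theorem 2.1** ([5])**:** *If $x,y\in P$, $s\in\mathrm{St}(x,y)$ and $x+s\notin P$, then $x+s+t\in P$ for some $t\in\mathrm{St}(x,y)$ with $t\ne\pm s$. In particular, $P$ satisfies (2-SA).*

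**Proof:** The slack $g(A)=f(A)-x(A)$ is a nonnegative integer. It satisfies (2.2), because $x(A)+x(B)=x(A\cap B)+x(A\sqcup B)$. Hence the signed sets of slack $0$ are closed under intersection. Since $x+s\notin P$, one of them contains $s$. Let $D$ be the smallest one that does. Then

$$g(B)\ge 1\quad\text{whenever } s\in B \text{ and } D\not\subseteq B. \tag{2.4}$$

We have $(y-x)(D)=y(D)-f(D)\le0$, while $s\in D$ contributes a positive term to $(y-x)(D)$. So $-t\in D$ for some $t\in\mathrm{St}(x,y)$. Here $t\neq s$ because $D$ is a signed set, and $t\ne -s$ because $s\in\mathrm{St}(x,y)$.

It remains to check that $g(A)\ge s(A)+t(A)$ for every signed set $A$. If $A$ contains $-s$ or $-t$, the right-hand side is at most $0$. Otherwise,

$$g(A)=g(A)+g(D)\ge g(A\cap D)+g(A\sqcup D)\ge s(A)+t(A). \tag{2.5}$$

The last inequality holds term by term, by (2.4). Indeed, if $s\in A$, then $A\cap D$ contains $s$ but not $-t$; and if $t\in A$, then $A\sqcup D$ contains $s$ but not $-t$. □

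## 3. The Greedy Algorithm

Given a convex function $w_e:\mathbf R\to\mathbf R$ for each $e\in E$, we consider the problem

$$\text{IP:}\qquad\text{Minimize }\ w(x)=\sum_{e\in E}w_e(x(e))\quad\text{subject to }x\in P. \tag{3.1}$$

Write $\Delta(x,s)=w(x+s)-w(x)$. Since $w$ is separable and convex, for each fixed step $s$,

$$\Delta(x,s)\text{ is a nondecreasing function of }\langle s,x\rangle\text{ alone.} \tag{3.2}$$

If $x,y\in\mathbf Z^E$ and $s\in\mathrm{St}(x,y)$, then $\langle s,x\rangle\le\langle s,y-s\rangle$. So $\Delta(x,s)\le\Delta(y-s,s)=-\Delta(y,-s)$, that is,

$$\Delta(x,s)+\Delta(y,-s)\le 0\qquad(s\in\mathrm{St}(x,y)). \tag{3.3}$$

Call a step $s$ *admissible* at $x\in P$ if one of the following holds:

1. $x+s\in P$ and $w(x+s)<w(x)$;
2. $x+s\notin P$, and some step $s'$ satisfies $x+s+s'\in P$ and $w(x+s+s')<w(x)$.

In these terms the algorithm of [2] reads as follows.

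**The greedy algorithm**

**Input:** any $x\in P$.

**Step 1:** If no step is admissible at $x$, return $x$.

**Step 2:** Choose an admissible step $s$ with the least $\Delta(x,s)$. Replace $x$ by $x+s$ in case 1, and by $x+s+s'$ in case 2, for any $s'$ as described there. Go to Step 1.

In [2], ties in Step 2 are resolved in favor of case 1. Our proofs allow any rule.

## 4. Validity of the Greedy Algorithm

**Theorem 4.1** ([2, Theorem 4.1])**:** *From any initial point of $P$, the greedy algorithm stops after finitely many iterations and returns an optimal solution of IP.*

**Proof:** The algorithm stops because $P$ is finite and each iteration decreases $w$. So it suffices to find an admissible step at any nonoptimal $x\in P$.

Let $y$ be an optimal solution nearest to $x$. Among all triples $(u,v,s)$ with $\{u,v\}=\{x,y\}$ and $s\in\mathrm{St}(u,v)$, choose one that minimizes $\Delta(u,s)$, with $u=y$ if possible. Comparison with the triples $(v,u,-t)$ gives

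$$\Delta(u,s)\le\Delta(v,-t)\quad\text{for all }t\in\mathrm{St}(u,v),\quad\text{strictly if }u=x. \tag{4.1}$$

Taking $t=s$ and using (3.3), we get

$$2\Delta(u,s)\le\Delta(v,-s)+\Delta(u,s)\le0. \tag{4.2}$$

If $u+s\in P$, put $z=u+s$. Otherwise (2-SA) gives $t\in\mathrm{St}(u+s,v)\subseteq\mathrm{St}(u,v)$ with $z=u+s+t\in P$, and by (4.1) and (3.3),

$$w(z)-w(u)=\Delta(u,s)+\Delta(u+s,t)\le\Delta(v,-t)+\Delta(u+s,t)\le0. \tag{4.3}$$

In both cases $z$ is a feasible point nearer to $v$ than $u$ is, and $w(z)\le w(u)$, strictly if $u=x$. The choice of $y$ therefore excludes $u=y$. Hence $u=x$, and $s$ is admissible at $x$. □

**Corollary 4.2** ([2, Corollary 4.2])**:** *A point $x\in P$ is optimal if and only if no step is admissible at $x$. In particular, $x$ is optimal if $w(x)\le w(z)$ for all $z\in P$ with $\|z-x\|\le2$.*

**Proof:** An admissible step leads to a better feasible point within distance two. If there is no admissible step, the algorithm started at $x$ returns $x$. □

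The proof of Theorem 4.1 uses nothing about $P$ except finiteness and (2-SA), and (4.3) allows $t=s$. Thus Theorem 4.1 and Corollary 4.2 hold, with the same proofs, when $P$ is replaced by any finite jump system. This recovers the corresponding results of [3].

## 5. A Property of the Greedy Step

We return to the polyhedron $P$. The step found in Section 4 also gives a common proof of Theorems 5.1 and 5.2 of [2]. The refinement that $x^*$ can be chosen nearest to $x$ appears in [12, Theorem 2.4], which builds on [16, Theorem 4.2].

**Theorem 5.1:** *Suppose that the greedy algorithm on $P$ chooses the step $s$ at $x$ and moves to $x'=x+s$ or $x'=x+s+s'$. Then $s\in\mathrm{St}(x,x^*)$ for some optimal solution $x^*$ nearest to $x$.*

**Proof:** Let $y$ be an optimal solution nearest to $x$. The proof of Theorem 4.1 produces an admissible step that minimizes $\Delta(x,\cdot)$ over $\mathrm{St}(x,y)$. This minimum is negative, since the first inequality in (4.2) is strict for $u=x$. The greedy choice of $s$ therefore gives

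$$\Delta(x,s)\le\min\{\Delta(x,r)\mid r\in\mathrm{St}(x,y)\}<0. \tag{5.1}$$

If $s\in\mathrm{St}(x,y)$, take $x^*=y$. So assume $\langle s,y\rangle\le\langle s,x\rangle$. Then $\Delta(y,s)\le\Delta(x,s)<0$ by (3.2), and hence $y+s\notin P$.

Since $x'\ne x$, we have $\langle s,x'\rangle>\langle s,x\rangle$, so $s\in\mathrm{St}(y,x')$. Theorem 2.1 gives $t\in\mathrm{St}(y,x')$ with $t\ne\pm s$ and $x^*=y+s+t\in P$. By separability,

$$0\le w(x^*)-w(y)=\Delta(y,s)+\Delta(y,t)\le\Delta(x,s)+\Delta(y,t). \tag{5.2}$$

Suppose that $t\notin\mathrm{St}(y,x)$. Then $\langle t,x\rangle\le\langle t,y\rangle<\langle t,x'\rangle$. As $t\ne\pm s$, this forces $x'=x+s+t$ and $\langle t,y\rangle=\langle t,x\rangle$. The right-hand side of (5.2) then equals $w(x')-w(x)<0$, a contradiction.

Hence $t\in\mathrm{St}(y,x)$. By (5.1) and (3.3), the right-hand side of (5.2) is at most $\Delta(x,-t)+\Delta(y,t)\le0$, so $x^*$ is optimal. If $\langle s,y\rangle<\langle s,x\rangle$, then $x^*$ would be nearer to $x$ than $y$ is. Therefore $\langle s,y\rangle=\langle s,x\rangle$, which gives $s\in\mathrm{St}(x,x^*)$ and $\|x^*-x\|=\|y-x\|$. □
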